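\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{Fixed points of signed networks, minimum in-degree, and separating codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the guessing number of a signed digraph $D$, that is, the logarithm in base $s$ of the largest number of fixed points of a network on $D$ over an alphabet of size $s$. Let $D$ have $n$ vertices and minimum in-degree $\delta\ge2$. For $s=2$, Gadouleau, Richard and Riis obtained a lower bound with leading term $\delta/2$. We first prove the lower bound $\delta-2\log_2n-O(\sqrt{\delta\log\delta})$, uniformly for all $s\ge2$; the term in $n$ can be dropped if no arc is negative. We then show that this is nearly optimal: for large $\delta$ and $\delta<n\le2^{\delta/2}$, some signed digraph has guessing number at most $\delta-\log_2n-\Omega(\sqrt\delta)$ over every alphabet. We finally answer a question of the same authors, by proving that the guessing number of the positive clique on $n\ge5$ vertices tends to $n-3$ as $s$ grows.
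\end{abstract}

\section{Introduction}\label{sec:intro}

A network with $n$ components over the alphabet $[s]=\{0,\dots,s-1\}$ is a map $f:[s]^n\to[s]^n$; it is Boolean when $s=2$. Such maps are classical models of gene regulation \cite{Kau69,Tho73}, where fixed points stand for stable states. Experiments typically reveal only which components activate or inhibit which others. This information forms a signed digraph $D$, and one would like to know how many fixed points it allows. The logarithm in base $s$ of the maximum is the guessing number $g(D,s)$.

Most known bounds involve the cycles of $D$. The guessing number is at least the number $c^+$ of non-negative cycles that can be packed disjointly, and at most the number $k^+$ of vertices needed to meet them all \cite{Ara08,Ric09}; see \cite{ARS17,Ric18} for later refinements of the upper bound. Cycle packing can be far from optimal, since on a clique it never gives more than half the number of vertices.

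Network coding, where guessing numbers originate \cite{Rii07}, provides bounds of another kind. An unsigned digraph with $n$ vertices and minimum in-degree $\delta$ has guessing number at least $\delta-\log_sn$ \cite{GR11}. Signs make the problem harder, because they force the local functions to be monotone. Gadouleau, Richard and Riis \cite[Theorem 3]{GRR15} proved that any signed digraph with $\delta\ge\ln(4n)/2$ satisfies
\begin{equation}\label{eq:GRR}
g(D,2)\ge\frac\delta2-\sqrt{\frac{\delta\ln(4n)}2}-\log_2n-1.
\end{equation}
They also derived a lower bound from error-correcting codes \cite[Theorem 5]{GRR15}, which is stronger for some very dense digraphs. To our knowledge, the coefficient $1/2$ in \eqref{eq:GRR} has not been improved since. For positive digraphs, the asymptotic solution of the Bermond--Thomassen conjecture by Bang-Jensen, Wang and Wang \cite{BWW26} gives $c^+\ge\delta/2-o(\delta)$. This removes the dependence on $n$ but has the same coefficient.

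In this paper, we raise the coefficient to its optimal value, for all signs and all alphabets. Our main result, Theorem \ref{th:main}, states that
\[
g(D,s)\ge\delta-2\log_2n-O\big(\sqrt{\delta\ln\delta}\big)
\]
whenever $\delta\ge2$ and $s\ge2$, with an absolute implied constant. If $D$ has no negative arc, then the term $2\log_2n$ is not needed. Conversely, for large $\delta$ and $\delta<n\le2^{\delta/2}$, Theorem \ref{th:tight} gives signed digraphs with
\[
g(D,s)\le\delta-\log_2n-\sqrt\delta/250
\]
for all $s$. In that range, the largest possible value of $\delta-g(D,s)$ is thus determined up to a factor $O(\sqrt{\ln\delta})$, and up to a constant factor when $\ln n\ge\sqrt{\delta\ln\delta}$.

The lower bound combines two arguments. A random code handles digraphs whose order is polynomial in $\delta$. A graph-theoretic reduction then brings any digraph down to that order, at a cost of about $2\log_2n$ in the degree. The upper bound rests on an inequality between the guessing number and the norm of the signed adjacency matrix (Theorem \ref{th:spectral}). We also settle \cite[Question 2]{GRR15} on the positive clique (Theorem \ref{th:clique}).

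The paper has the following structure. Section \ref{sec:guessing} fixes notation and recalls what we need from the literature. Section \ref{sec:codes} constructs the codes. Section \ref{sec:all} gives the reduction and proves the main theorem. Section \ref{sec:cliques} is devoted to upper bounds, and Section \ref{sec:comparison} sets our bounds against the earlier ones.

\section{Guessing number of a signed digraph}\label{sec:guessing}

\subsection{Signed digraphs and networks}

We follow the notation of \cite{GRR15}. A {\bf signed digraph} $D$ on $[n]$ is a digraph, possibly with loops, in which each arc $(j,i)$ has a sign $\lambda(j,i)\in\{-1,0,1\}$. It is {\bf unate} if no sign is $0$, and {\bf positive} if all signs are $1$. We write $N(i)$ for the in-neighbourhood of $i$, $d_i=|N(i)|$, $\delta=\min_id_i$ and $\Delta=\max_id_i$. Paths and cycles are directed and do not repeat vertices. Their sign is the product of the signs of their arcs. The parameters $c^+$ and $k^+$ are as in the introduction.

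For $x,y\in[s]^n$, we write $x\le_iy$ if every $j\in N(i)$ satisfies $x_j\le y_j$, $x_j=y_j$ or $x_j\ge y_j$ according as $\lambda(j,i)$ is $1$, $0$ or $-1$. The set $F(D,s)$ of {\bf networks on $D$} consists of the maps $f:[s]^n\to[s]^n$ such that $x\le_iy$ implies $f_i(x)\le f_i(y)$. The {\bf guessing number} is
\[
g(D,s)=\max_{f\in F(D,s)}\log_s|\Fix(f)|.
\]
A network need not use every arc. Thus deleting an arc, or changing a zero sign to $1$, cannot increase $g(D,s)$. Throughout, all implied constants are absolute.

\subsection{Known results}

We shall use the bounds $c^+\le g(D,s)\le k^+$ mentioned above. A code $\C\subseteq[s]^n$ is {\bf independent} (in the guessing graph of $D$) if there are no $x,y\in\C$ and $i\in[n]$ with $x\le_iy$ and $x_i>y_i$.

\begin{lemma}[{\cite[Proposition 1 and Theorem 1]{GRR15}}]\label{lem:independent}
A code is contained in $\Fix(f)$ for some $f\in F(D,s)$ if and only if it is independent.
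\end{lemma}

\begin{lemma}[Thomassen \cite{Tho85}]\label{lem:Thomassen}
A loopless unate digraph with $\delta>\log_2n$ has a positive cycle.
\end{lemma}

\begin{proof}
Choose $\sigma\in\{-1,1\}^n$ uniformly. The probability that $i$ has no in-neighbour $j$ with $\lambda(j,i)=\sigma_i\sigma_j$ is $2^{-d_i}<1/n$. Hence for some $\sigma$, every vertex has such an in-neighbour. The corresponding arcs contain a cycle, and that cycle is positive.
\end{proof}

We also need Bernstein's inequality \cite[Theorem 2.10]{BLM13}. If $Y_1,\dots,Y_d$ are independent and centred, and $\E|Y_j|^k\le v\,b^kk!$ for all integers $k\ge2$, then for $\tau>0$,
\begin{equation}\label{eq:Bernstein}
\Pr\Big(\Big|\sum_jY_j\Big|>2b\sqrt{dv\tau}+b\tau\Big)\le2e^{-\tau}.
\end{equation}

\section{Separating codes and signed networks}\label{sec:codes}

\subsection{Separating codes}

\begin{definition}
A code $\C\subseteq[s]^n$ is {\bf separating} for $D$ if for all $x,y\in\C$ and all $i\in[n]$, $x\le_iy$ implies $x=y$.
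\end{definition}

Separating codes are independent. Their advantage is that they can be multiplied.

\begin{lemma}\label{lem:product}
If $\C\subseteq[s]^n$ and $\C'\subseteq[s']^n$ are separating for $D$, then so is the code $\{s'x+x':x\in\C,\,x'\in\C'\}\subseteq[ss']^n$, which has $|\C||\C'|$ words.
\end{lemma}

\begin{proof}
Suppose $s'x+x'\le_is'y+y'$. Since $a\mapsto\lfloor a/s'\rfloor$ is non-decreasing, we have $x\le_iy$, so $x=y$. Then $x'\le_iy'$, so $x'=y'$.
\end{proof}

\subsection{A bound for digraphs with few vertices}

As in the proof of \eqref{eq:GRR}, we only keep states whose signed weight on each in-neighbourhood is typical. If two such states are comparable for $\le_i$, then they are close on $N(i)$. We therefore arrange the code in clusters that are far apart on every in-neighbourhood, and repeat inside each cluster, where the weights fluctuate less.

The tree of clusters is a superposition code \cite{Cov72}, which we analyse by Shannon's threshold method \cite{Sha57}. We use two-sided geometric noise because its log-likelihood is Lipschitz. That device is familiar from differential privacy \cite{DMNS06} and from graph clustering \cite{MPX13}.

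\begin{theorem}\label{th:code}
Let $D$ be a signed digraph with $\delta\ge2$, and let $t=\ln(2n)$. For every $s\ge2$, there is a separating code $\C\subseteq[s]^n$ with
\[
g(D,s)\ge\log_s|\C|\ge\delta-O\big(\sqrt{\delta t}+t^2\big).
\]
\end{theorem}

\begin{proof}
Deleting arcs and changing zero signs to $1$ only enlarges the relations $\le_i$. We may thus assume that $D$ is unate and that all in-degrees equal $\delta$. We first treat the case $s\le2\delta$.

\emph{The noise.} Let $\beta_\ell=2^\ell/s$, and let $L$ be the least integer with $\beta_L\ge2t$. Since $s\le2n$, we have $1\le L=O(t)$, and $\tau:=\ln(10nL)=O(t)$. Let $X,Z_1,\dots,Z_L$ be independent, with $X$ uniform on $[s]$ and
\[
\Pr(Z_\ell=z)=\kappa_\ell e^{-\beta_\ell|z|}\quad(z\in\Z),\qquad\kappa_\ell=\frac{1-e^{-\beta_\ell}}{1+e^{-\beta_\ell}}.
\]
Put $Z_0=X-(s-1)/2$, and $U_\ell=X-Z_\ell$ for $0\le\ell\le L$. Thus $U_0$ is constant and every $Z_\ell$ is centred. For $\ell\ge1$, summing a geometric series gives $\E\big[e^{\beta_\ell|Z_\ell|/2}\mathbf 1_{Z_\ell\ne0}\big]\le4e^{-\beta_\ell/2}$. Therefore
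\begin{equation}\label{eq:moments}
\E|\beta_\ell Z_\ell|^k\le4e^{-\beta_\ell/2}\,2^kk!\qquad(k\ge1).
\end{equation}
This also holds for $\ell=0$, since $\beta_0\le1/2$ and $|\beta_0Z_0|\le1/2$.

For $1\le\ell\le L$, write $U_{<\ell}=(U_0,\dots,U_{\ell-1})$. Let $P_\ell(u\mid x)=\kappa_\ell e^{-\beta_\ell|x-u|}$, and let
\[
Q_\ell(u\mid U_{<\ell})=\sum_{x\in[s]}\Pr(X=x\mid U_{<\ell})\,P_\ell(u\mid x)
\]
be the law of $U_\ell$ given $U_{<\ell}$. Define
\[
I_\ell=\ln\frac{P_\ell(U_\ell\mid X)}{Q_\ell(U_\ell\mid U_{<\ell})},\qquad h_\ell=\E I_\ell.
\]
Then $h_\ell$ is the mutual information between $X$ and $U_\ell$ given $U_{<\ell}$. With entropies $\mathrm H$ in nats, the chain rule yields
\begin{equation}\label{eq:chain}
\sum_{\ell=1}^Lh_\ell=\ln s-\mathrm H(X\mid U_1,\dots,U_L)\ge\ln s-\mathrm H(Z_L)\ge\ln s-O(1/n),
\end{equation}
because $\mathrm H(Z_L)=-\ln\kappa_L+\E|\beta_LZ_L|=O(e^{-\beta_L/2})$.

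Since $Q_\ell\le\kappa_\ell$, we have $I_\ell\ge-\beta_\ell|Z_\ell|$. On the other hand, Jensen's inequality applied to $\ln Q_\ell$, together with $|x-U_\ell|\le|x-U_{\ell-1}|+|Z_{\ell-1}|+|Z_\ell|$, gives
\[
I_\ell\le\beta_\ell\Big(|Z_{\ell-1}|+\E\big[|Z_{\ell-1}|\,\big|\,U_{<\ell}\big]\Big).
\]
We now use \eqref{eq:moments}, $\beta_\ell=2\beta_{\ell-1}$ and Minkowski's inequality. They show that both $Y=I_\ell-h_\ell$ and $Y=\beta_\ell Z_{\ell-1}$ satisfy $\E|Y|^k\le4e^{-\beta_{\ell-1}/2}\,20^kk!$. By \eqref{eq:Bernstein}, a sum of $\delta$ independent copies of either variable, with any fixed signs, exceeds
\[
r_\ell:=80\,e^{-\beta_{\ell-1}/4}\sqrt{\delta\tau}+20\tau
\]
in absolute value with probability at most $2e^{-\tau}$.

\emph{The tree.} Take a rooted tree of depth $L$ in which each node of depth $\ell-1$ has
\[
M_\ell=\big\lceil e^{\delta h_\ell-3r_\ell-\tau}\big\rceil
\]
children. Label the root by $u^0=(U_0,\dots,U_0)$, and label the other nodes from the top down. A node of depth $\ell$ whose proper ancestors have labels $u^{<\ell}=(u^0,\dots,u^{\ell-1})$ receives $u^\ell\in\Z^n$, where $u^\ell_j$ is drawn from $Q_\ell(\cdot\mid u_j^{<\ell})$. Each leaf also receives a word $x\in[s]^n$, where $x_j$ is drawn from the law of $X$ given $(U_0,\dots,U_L)=(u_j^0,\dots,u_j^L)$. Every draw uses fresh randomness. Along any fixed branch, the $n$ tuples $(u_j^0,\dots,u_j^L,x_j)$ are then independent copies of $(U_0,\dots,U_L,X)$.

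For a node $w$ of depth $\ell\ge1$ with labels as above, a vertex $i$ and any $y\in[s]^n$, let
\[
T_i(w,y)=\sum_{j\in N(i)}\ln\frac{P_\ell(u_j^\ell\mid y_j)}{Q_\ell(u_j^\ell\mid u_j^{<\ell})}.
\]
Consider a leaf with word $x$, branch $w_0,\dots,w_L$ and labels $u^0,\dots,u^L$. We call it \emph{good} if for all $i\in[n]$ and $1\le\ell\le L$,
\begin{enumerate}
\item[(a)] $\beta_\ell\big|\sum_{j\in N(i)}\lambda(j,i)(x_j-u_j^{\ell-1})\big|\le r_\ell$;
\item[(b)] $T_i(w_\ell,x)\ge\delta h_\ell-r_\ell$;
\item[(c)] $T_i(w,x)<\delta h_\ell-3r_\ell$ for every sibling $w\ne w_\ell$ of $w_\ell$.
\end{enumerate}
For given $i$ and $\ell$, each of (a) and (b) fails with probability at most $2e^{-\tau}$. Conditionally on $x$ and on the labels of the branch, the label of a sibling $w$ has independent coordinates with laws $Q_\ell(\cdot\mid u_j^{<\ell})$. Hence $\E e^{T_i(w,x)}=1$. By Markov's inequality, (c) fails with probability at most $(M_\ell-1)e^{-\delta h_\ell+3r_\ell}\le e^{-\tau}$. So each leaf is good with probability at least $1-5nLe^{-\tau}=1/2$. Fix an outcome in which at least half of the leaves are good.

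\emph{The code.} Let $x$ and $y$ be the words of two different good leaves, and suppose that $x\le_iy$. Let $\ell$ be the first depth at which their branches differ, and let $w$ be the node of that depth on the branch of $y$. The two branches share $u^{\ell-1}$, so (a) gives
\[
\beta_\ell\sum_{j\in N(i)}|y_j-x_j|=\beta_\ell\sum_{j\in N(i)}\lambda(j,i)(y_j-x_j)\le2r_\ell.
\]
Since $\ln P_\ell(u\mid\cdot)$ is $\beta_\ell$-Lipschitz, (b) for $y$ yields $T_i(w,x)\ge T_i(w,y)-2r_\ell\ge\delta h_\ell-3r_\ell$. This contradicts (c) for $x$. The words of the good leaves are therefore distinct and form a separating code $\C$. By \eqref{eq:chain} and $\sum_{\ell\ge0}e^{-2^\ell/(4s)}=O(\ln s)$,
\[
\ln|\C|\ge\sum_{\ell=1}^L(\delta h_\ell-3r_\ell-\tau)-\ln2\ge\delta\ln s-O\big(\sqrt{\delta t}\,\ln s+t^2\big).
\]
Thus there is $0\le R=O(\sqrt{\delta t}+t^2)$ such that $|\C|\ge s^{\delta-R}$ for all $2\le s\le2\delta$.

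\emph{Large alphabets.} If $s>2\delta$, choose an integer $a$ with $\delta\le s/2^a<2\delta$. Let $q=\lfloor s/2^a\rfloor$ and $s'=2^aq$, so that $s'\le s\le(1+1/\delta)s'$. Apply Lemma \ref{lem:product} to one $q$-ary code and $a$ binary codes. We obtain a separating code in $[s']^n\subseteq[s]^n$ with at least $(s')^{\delta-R}\ge s^{\delta-R}/e$ words.
\end{proof}

\section{Lower bound for all signed digraphs}\label{sec:all}

\subsection{Positive feedback vertex sets}

No function of $c^+$ bounds $k^+$; see \cite{GKKW23} for the equivalent statement on even cycles. For our purpose, a bound that is sublinear in $n$ is enough. The next proof combines the flow--cut duality of Leighton and Rao \cite{LR99}, region growing \cite{GVY96}, sampling of paths from a flow as in \cite{GM09}, and a parity argument of Seymour and Thomassen \cite{ST87}.

\begin{lemma}\label{lem:separator}
Every unate digraph $D$ has a positive cycle of length at most $2\sqrt n$, or a set $S$ of at most $120\sqrt n\ln(2n)$ vertices such that each strong component of $D-S$ has at most $0.99n$ vertices.
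\end{lemma}

\begin{proof}
A \emph{routing} selects at least $0.98n^2$ of the $n^2$ ordered pairs $(u,v)$ of vertices, and a path from $u$ to $v$ for each of them; a single vertex counts as a path. If there is no routing, then $S=\emptyset$ works. The \emph{load} of a routing is the vector $q$ where $n^2q_v$ is the number of its paths through $v$. Let $p$ be the point of least Euclidean norm in the convex hull of all loads. Then $\langle p,q\rangle\ge\|p\|^2$ for every load $q$. Let $P=\sum_vp_v\le\sqrt n\|p\|$.

\emph{Case 1: $\|p\|\ge1/20$.} Let $\rho=\|p\|^2/3$. Define the weight of a path as the sum of $p_v$ over all its vertices, and measure distances by weight. For every vertex $u$, the out-ball or the in-ball of radius $\rho$ around $u$ has at most $0.99n$ vertices. Indeed, otherwise at least $0.98n^2$ pairs are joined by paths of weight at most $2\rho$, which gives a load $q$ with $\langle p,q\rangle\le2\rho<\|p\|^2$.

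Start with $D'=D$ and $S=\emptyset$, and repeat the following step until $D'$ is empty. Pick a vertex $u$ of $D'$, and say that its out-ball is small (the other case is symmetric). Let $d(v)$ be the distance from $u$ to $v$ in $D'$, and for $r\ge0$ put
\[
B(r)=\{v:d(v)\le r\},\qquad S(r)=\{v:d(v)-p_v\le r<d(v)\},\qquad\phi(r)=\frac Pn+\int_0^r|S(r')|\,dr'.
\]
Then $u\in B(r)\cup S(r)$, every arc of $D'$ leaving $B(r)$ ends in $S(r)$, and
\[
\phi(r)\le\frac Pn+\sum_{v\in B(r)\cup S(r)}p_v.
\]
In particular, $\int_0^\rho|S(r)|/\phi(r)\,dr=\ln(\phi(\rho)/\phi(0))\le\ln(2n)$. So some $r\in[0,\rho]$ satisfies $|S(r)|\le\phi(r)\ln(2n)/\rho$. Add $S(r)$ to $S$, and delete $B(r)\cup S(r)$ from $D'$.

There are at most $n$ steps, so the values $\phi(r)$ add up to at most $2P$. Hence
\[
|S|\le\frac{2P\ln(2n)}\rho\le\frac{6\sqrt n\ln(2n)}{\|p\|}\le120\sqrt n\ln(2n).
\]
A strong component of $D-S$ is contained in the first set $B(r)$ that it meets, so it has at most $0.99n$ vertices.

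\emph{Case 2: $\|p\|<1/20$.} Write $p$ as the expected load of a random routing. Choose nine independent uniform vertices $u_a,m_a,v_a$, for $a\in\{1,2,3\}$. We draw twelve paths, each from its own independent copy of the random routing:
\[
A_a\text{ from }u_a\text{ to }m_a,\qquad B_a\text{ from }m_a\text{ to }v_a,\qquad Q_{ab}\text{ from }v_a\text{ to }u_b\quad(a\ne b).
\]
Each path is missing with probability at most $0.02$, and it contains a given vertex $v$ with probability $p_v$. Call two paths \emph{unrelated} if their ends are four different variables among the nine. Unrelated paths are independent, so they meet with probability at most $\|p\|^2<1/400$. The expected total number of vertices on the paths is $12P<0.6\sqrt n$. Since $12\cdot0.02+\binom{12}2/400+0.3<1$, there is an outcome where all twelve paths exist, unrelated paths are disjoint, and at most $2\sqrt n$ vertices are used.

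Let $z_a$ be the first vertex of $A_a$ that lies on $B_a$. Let $A'_a$ be the part of $A_a$ up to $z_a$, and $B'_a$ the part of $B_a$ from $z_a$ onwards. These two parts meet only in $z_a$, and $z_1,z_2,z_3$ are distinct. For $a\ne b$, choose a path $R_{ab}$ from $z_a$ to $z_b$ inside $B'_a\cup Q_{ab}\cup A'_b$. As unrelated paths are disjoint, $R_{ab}$ and $R_{bc}$ meet only in $z_b$, and also in $z_a$ when $c=a$. Therefore
\[
R_{12}R_{21},\quad R_{13}R_{31},\quad R_{23}R_{32},\quad R_{12}R_{23}R_{31},\quad R_{13}R_{32}R_{21}
\]
are cycles. Each $R_{ab}$ occurs twice, so the product of their five signs is $1$. Hence one of them is positive.
\end{proof}

\begin{proposition}\label{prop:feedback}
Every unate digraph satisfies $k^+=O\big(c^+\sqrt n\ln^2(2n)\big)$.
\end{proposition}

\begin{proof}
First delete the vertices of a maximal family of disjoint positive cycles of length at most $2\sqrt n$. This removes at most $2c^+\sqrt n$ vertices and leaves no such cycle. Then proceed in rounds. In each round, at most $c^+$ strong components contain a positive cycle, and from each of them we delete the set given by Lemma \ref{lem:separator}. After $j$ rounds, every strong component with a positive cycle has at most $0.99^jn$ vertices. So none is left after $O(\ln(2n))$ rounds.
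\end{proof}

\subsection{Reducing the number of vertices}

We now adapt to signed digraphs a contraction used by Thomassen \cite{Tho83} and Alon \cite{Alo96} to find disjoint cycles.

\begin{lemma}\label{lem:reduction}
Let $D$ be a loopless unate digraph with a positive cycle. There is a loopless unate digraph $D'$, on a non-empty set of at most $(\Delta+1)k^+$ vertices of $D$, such that $g(D',s)\le g(D,s)$ for all $s$, and each vertex $i$ of $D'$ has in-degree between $d_i-\log_2n$ and $d_i$. If $D$ is positive, then $D'$ is positive and the in-degrees are unchanged.
\end{lemma}

\begin{proof}
Let $X$ be a set of $k^+$ vertices meeting all positive cycles, and let $Y$ be its complement. Order $Y$ by repeatedly choosing a vertex of least in-degree in the subgraph induced by the vertices of $Y$ not yet chosen. By Lemma \ref{lem:Thomassen}, each vertex of $Y$ has at most $\log_2n$ in-neighbours later in the order. It has none if $D$ is positive, since $D[Y]$ is then acyclic. Delete the arcs from these later in-neighbours, so that all arcs inside $Y$ go forward.

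As long as some $u\in Y$ has no out-neighbour in $X$, we remove a vertex of $Y$ as follows. If $u$ has no out-neighbour at all, delete $u$. Any network on the smaller digraph extends with $f_u$ constant, so the guessing number does not increase.

Otherwise, let $v\in Y$ be the last out-neighbour of $u$. Delete $v$, and replace every arc $(v,z)$ by an arc $(u,z)$ of sign $\lambda(u,v)\lambda(v,z)$. Such a vertex $z$ is in $X$ or comes after $v$, so it is neither $u$ nor an out-neighbour of $u$. Thus no loop or repeated arc appears, the remaining in-degrees are unchanged, and arcs inside $Y$ still go forward. Let $\psi:[s]\to[s]$ be the identity if $\lambda(u,v)=1$, and $a\mapsto s-1-a$ otherwise. Given a network on the new digraph, set $f_v(x)=\psi(x_u)$, and let each of the above vertices $z$ read $\psi(x_v)$ in place of $x_u$. This is a network on the old digraph with the same number of fixed points.

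When the process stops, every remaining vertex of $Y$ is an in-neighbour of a vertex of $X$. At most $(\Delta+1)|X|$ vertices are left.
\end{proof}

\subsection{The main bound}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that for every signed digraph $D$ with $n$ vertices and minimum in-degree $\delta\ge2$, and every $s\ge2$,
\[
g(D,s)\ge\delta-2\log_2n-K\sqrt{\delta\ln\delta}.
\]
Moreover, if $D$ has no negative arc, then
\[
g(D,s)\ge\delta-K\sqrt{\delta\ln\delta}.
\]
\end{theorem}

\begin{proof}
Since $g(D,s)\ge0$, by taking $K$ large we may assume that $\delta$ is large. We may also assume that $g(D,s)<\delta$. Delete the loops, change zero signs to $1$, and delete further arcs until all in-degrees are $\delta-1$. Call the result $D_0$. Every digraph $D'$ considered below has $g(D',s)\le g(D,s)$, and hence has fewer than $\delta$ disjoint positive cycles.

For the first bound, we may assume that its right-hand side is positive; in particular $\log_2n<\delta/2$. Let $J=\lceil\log_2\delta\rceil$. For $j<J$, obtain $D_{j+1}$ from $D_j$ by Lemma \ref{lem:reduction}, and let $n_j\le n$ be the order of $D_j$. By Proposition \ref{prop:feedback},
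\[
n_{j+1}=O\big(\delta^2\sqrt{n_j}\ln^2(2n)\big),\qquad\text{so}\qquad n_{j+1}\le\delta^5\sqrt{n_j}.
\]
By induction, $\log_2n_j\le2^{-j}\log_2n+10\log_2\delta$. Hence for $j<J$,
\[
\delta-1-\sum_{k=0}^j\log_2n_k\ge\delta':=\delta-1-2\log_2n-10J\log_2\delta\ge2.
\]
It follows that the minimum in-degree of $D_j$ exceeds $\log_2n_j$. So $D_j$ has a positive cycle by Lemma \ref{lem:Thomassen}, and each application of Lemma \ref{lem:reduction} is justified. The last digraph $D_J$ has at most $2\delta^{10}$ vertices, and its minimum in-degree lies between $\delta'$ and $\delta$. Theorem \ref{th:code} gives
\[
g(D,s)\ge g(D_J,s)\ge\delta'-O\big(\sqrt{\delta\ln\delta}+\ln^2\delta\big)=\delta-2\log_2n-O\big(\sqrt{\delta\ln\delta}\big).
\]

If $D$ has no negative arc, then $D_0$ is positive. Apply Lemma \ref{lem:reduction} until the order stops decreasing. All in-degrees remain $\delta-1$, and the final order $m$ satisfies $m=O(\delta^2\sqrt m\ln^2(2m))$ by Proposition \ref{prop:feedback}. Thus $m\le\delta^5$, and Theorem \ref{th:code} gives the second bound.
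\end{proof}

\section{Upper bounds from signed cliques}\label{sec:cliques}

\subsection{A spectral bound}

For a loopless unate digraph $D$, let $M$ be the $n\times n$ matrix with $M_{ii}=-1$, $M_{ij}=\lambda(j,i)$ for $j\in N(i)$, and $M_{ij}=0$ otherwise. Let $\mu\ge1$ be its operator norm. The next proof is in the spirit of Delsarte's method \cite{Del73}: we test a code against functions whose Fourier coefficients are supported on forbidden differences.

\begin{theorem}\label{th:spectral}
For every loopless unate digraph $D$ and every $s\ge2$,
\[
g(D,s)\le n-\frac n{100\mu}.
\]
\end{theorem}

\begin{proof}
Let $\C$ be a non-empty independent code. Then no difference $z$ of two codewords satisfies, for some $i$,
\begin{equation}\label{eq:forbidden}
z_i<0\qquad\text{and}\qquad M_{ij}z_j\ge0\text{ for all }j.
\end{equation}
Let $\rho=1-1/s$, and define real functions $a$ and $b$ by
\[
a(\theta)+\ii b(\theta)=-\log(1-\rho e^{\ii\theta})=\sum_{k\ge1}\frac{\rho^k}ke^{\ii k\theta}.
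\]
We have $a\le\ln s$ and $|b|\le\arcsin\rho\le\pi\rho/2$. For $\omega\in[0,2\pi]^n$, put
\[
a_j=a(\omega_j),\quad b_j=b(\omega_j),\quad A=\sum_ja_j,\quad B_i=\sum_jM_{ij}b_j,\quad W=\Big|\sum_{x\in\C}e^{\ii x\cdot\omega}\Big|^2.
\]
All integrals are taken for the uniform probability measure. We estimate $\Phi(\alpha)=\int e^{\alpha A}W$ in two ways, noting that $\Phi(0)=|\C|$.

The function
\[
F_i=(a_i-\ii b_i)\prod_je^{\alpha(a_j+\ii M_{ij}b_j)}=(a_i-\ii b_i)\,e^{\alpha A+\ii\alpha B_i}
\]
is a product of smooth functions of one variable. The factor in $\omega_j$ has only non-negative frequencies if $M_{ij}=1$, and only non-positive ones if $M_{ij}=-1$. The whole factor in $\omega_i$ has only negative frequencies. Thus every frequency $z$ of $F_i$ satisfies \eqref{eq:forbidden}, and $\int F_iW=\sum_{x,y\in\C}\widehat{F_i}(y-x)=0$. Subtracting the real parts of these $n$ integrals from $\Phi'(\alpha)=\int Ae^{\alpha A}W$, we get
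\[
\Phi'(\alpha)=\int\sum_i\big(a_i(1-\cos\alpha B_i)-b_i\sin\alpha B_i\big)\,e^{\alpha A}W.
\]
Now $\sum_iB_i^2\le\mu^2\sum_ib_i^2$ and $\sum_ib_i^2\le\frac52\rho^2n$. Moreover $\rho^2\le\min\{1,\frac23\ln s\}$, since $\ln s\ge\rho+\rho^2/2$. Using $0\le1-\cos\theta\le\theta^2/2$, $|\sin\theta|\le|\theta|$ and the Cauchy--Schwarz inequality, we obtain for $\alpha\ge0$
\[
\frac{\Phi'(\alpha)}{\Phi(\alpha)}\le\frac52\rho^2n\Big(\frac{\alpha^2\mu^2}2\ln s+\alpha\mu\Big)\le\Big(\frac54\alpha^2\mu^2+\frac53\alpha\mu\Big)n\ln s.
\]
From now on let $\alpha=1/(10\mu)$. Integrating the last inequality gives
\begin{equation}\label{eq:Phi}
\Phi(\alpha)\le|\C|\,s^{n/(100\mu)}.
\end{equation}

For the other estimate, let $\Gamma(\theta)=\frac1s\big|\sum_{k\in[s]}e^{\ii k\theta}\big|^2$. Then $\int\Gamma=1$ and $\int\Gamma(\theta)\cos\theta=\rho$, so that
\[
\int\Gamma e^{-2a}=\int\Gamma(\theta)\,|1-\rho e^{\ii\theta}|^2=1-\rho^2=\frac{2s-1}{s^2}\le s^{-2/5}.
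\]
(Check $s=2,3$ directly, and use $2/s\le s^{-1/2}$ for $s\ge4$.) By Jensen's inequality, $\int\Gamma e^{-\alpha a}\le s^{-\alpha/5}$. Parseval's identity and the Cauchy--Schwarz inequality now yield
\[
|\C|^2=\Big|\int\sum_{x\in\C}e^{\ii x\cdot\omega}\sum_{y\in[s]^n}e^{-\ii y\cdot\omega}\Big|^2\le\Phi(\alpha)\Big(s\int\Gamma e^{-\alpha a}\Big)^n\le\Phi(\alpha)\,s^{n-n/(50\mu)}.
\]
Together with \eqref{eq:Phi}, this gives $|\C|\le s^{n-n/(100\mu)}$.
\end{proof}

\begin{corollary}\label{cor:Hadamard}
For every $m\ge1$, the loopless clique on $m$ vertices has a unate signing $H_m$ such that $g(H_m,s)\le m-\sqrt m/150$ for all $s\ge2$.
\end{corollary}

\begin{proof}
Take an $m\times m$ submatrix of a Hadamard matrix whose order is the power of two in $[m,2m)$. Negate some rows so that all diagonal entries are $-1$. The result is the matrix $M$ of a signed clique, with $\mu\le\sqrt{2m}$.
\end{proof}

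\subsection{Signed digraphs with a low guessing number}

To obtain the dependence on $n$, we combine $H_m$ with a doubling construction of the kind used by Thomassen \cite{Tho85}.

\begin{theorem}\label{th:tight}
Let $\delta$ be sufficiently large and $\delta<n\le2^{\delta/2}$. There is a loopless unate digraph $D$ on $n$ vertices, with all in-degrees equal to $\delta$, such that for all $s\ge2$,
\[
g(D,s)\le\delta-\log_2n-\frac{\sqrt\delta}{250}.
\]
\end{theorem}

\begin{proof}
Given a loopless unate digraph $G$, form $\tilde G$ as follows. For each vertex $i$, add a vertex $i'$, an arc $(j,i')$ of sign $\lambda(j,i)$ for each in-neighbour $j$ of $i$ in $G$, a negative arc $(i,i')$, and a positive arc $(i',i)$. The order doubles, and both $i$ and $i'$ have in-degree $d_i+1$.

We claim that $g(\tilde G,s)\le g(G,s)$. A fixed point of a network on $\tilde G$ is determined by its restriction to $G$, so it suffices to show that these restrictions form an independent code for $G$. Suppose that two fixed points satisfy $x\le_iy$ in $G$ and $x_i>y_i$. Then $x\le_{i'}y$, so $x_{i'}\le y_{i'}$. But then $x\le_iy$ in $\tilde G$, whence $x_i\le y_i$, a contradiction.

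Let $r=\lfloor\log_2(n/(\delta+1))\rfloor\le\delta/2$ and $m=\delta+1-r$. Apply the construction $r$ times to $H_m$. We obtain $2^rm\le n$ vertices, all of in-degree $\delta$. Complete to $n$ vertices by adding sinks, each with $\delta$ in-neighbours among the former vertices. Sinks do not change the guessing number. By Corollary \ref{cor:Hadamard},
\[
g(D,s)\le m-\frac{\sqrt m}{150}\le\delta-\log_2n+\log_2(\delta+1)+2-\frac{\sqrt{\delta/2}}{150},
\]
which gives the result for large $\delta$.
\end{proof}

\subsection{The positive clique}

The loopless positive clique $K_n^+$ behaves very differently from $H_n$. For $n\ge4$, \cite[Proposition 6]{GRR15} places $\limsup_sg(K_n^+,s)$ between $n-3$ and $n-2$, and its proof gives $g(K_n^+,s)\ge n-3-o(1)$ as $s\to\infty$. We show that the lower value is the correct one for $n\ge5$.

\begin{theorem}\label{th:clique}
For $n\ge5$ and $s\ge2$, a network in $F(K_n^+,s)$ has at most $12s^{n-3}$ fixed points. Hence $\lim_{s\to\infty}g(K_n^+,s)=n-3$.
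\end{theorem}

\begin{proof}
A code $\C$ is independent for $K_n^+$ if and only if no difference of two codewords has exactly one positive entry. By fixing $n-5$ coordinates, it suffices to prove $|\C|\le12s^2$ for $n=5$. A non-zero difference has at least two non-zero entries. If it has at most three, then they all have the same sign. So the codewords that agree outside a given set of at most three coordinates form a chain.

Suppose that $x$, $x+p$ and $x+q$ are codewords, where $p,q\ge0$ are non-zero and supported in $\{0,1\}$ and $\{0,2\}$ respectively. Then $p-q$ has at most three non-zero entries and takes both signs, which is impossible. Thus every codeword is the top of its chain for $\{0,1\}$ or for $\{0,2\}$. By symmetry, we may assume that the set $\C'$ of tops for $\{0,1\}$ has $|\C'|\ge|\C|/2$.

For $c\in\{2,3,4\}$, a \emph{step of type $c$} is a non-negative vector supported in $\{0,1,c\}$ whose entry $c$ is positive. A \emph{line of type $c$} is a class of words of $\C'$ that agree outside $\{0,1,c\}$. There are at most $s^2$ lines of each type, and two distinct words on a line differ by a step of that type. Let $p$ and $q$ be steps of different types such that $p-q$ is a difference of codewords. It takes both signs, so it has at least two entries of each sign, and hence
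\begin{equation}\label{eq:cross}
(p_0-q_0)(p_1-q_1)<0.
\end{equation}

At most $3s^2$ words of $\C'$ are the top of a line. Let $x$ be any other word of $\C'$, with successors $x+p$, $x+q$, $x+r$ on its three lines. By \eqref{eq:cross}, we can name these steps so that $q_0>p_0>r_0$ and $q_1<p_1<r_1$. We claim that $y=x+p$ is the bottom of both its lines whose type is not that of $p$. Otherwise $y-w\in\C'$ for a step $w$ of a type different from that of $p$. Applying \eqref{eq:cross} to $(y-w)-x=p-w$ gives $w_0>p_0$ or $w_1>p_1$. In the first case, $(y-w)-(x+r)=p-w-r$ has exactly one positive entry. In the second case, $(y-w)-(x+q)=p-w-q$ does. This proves the claim.

For each type of $p$, there are thus at most $s^2$ choices for $y$, and $y$ determines $x$. Therefore $|\C'|\le6s^2$.
\end{proof}

\section{Comparison with earlier bounds}\label{sec:comparison}

The right-hand side of \eqref{eq:GRR} can only be positive when $\log_2n<\delta/4$. In that range, Theorem \ref{th:main} exceeds it by at least $\delta/4-K\sqrt{\delta\ln\delta}$. So it is stronger for all large $\delta$, and it applies to every alphabet.

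For dense digraphs, consider a sequence $D_n$ of signed digraphs on $n$ vertices with $\delta/n\to\bar\delta$, and let $\bar g=\liminf_ng(D_n,s)/n$. For positive digraphs and $s=2$, \cite[Proposition 9]{GRR15} gives two lower bounds:
\[
\bar g\ge\bar\delta/2,\qquad\text{and}\qquad\bar g\ge1-H\big(2(1-\bar\delta)\big)\quad\text{if }\bar\delta\ge3/4,
\]
where $H$ is the binary entropy function. Both right-hand sides are smaller than $\bar\delta$ when $0<\bar\delta<1$. We can now replace them by the exact answer.

\begin{corollary}
For any signs and any $s\ge2$, we have $\bar g\ge\bar\delta$. For every $\bar\delta\in[0,1]$, equality holds for some sequence of positive digraphs.
\end{corollary}

\begin{proof}
The inequality follows from Theorem \ref{th:main}. For equality, add $n-\delta-1$ sinks of in-degree $\delta$ to $K_{\delta+1}^+$, using positive arcs. This digraph has $k^+=\delta$.
\end{proof}

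Our improvement is asymptotic, and we have not optimised $K$. The bounds of \cite{GRR15} keep a smaller error term in some special cases, such as positive or negative cliques and unsigned digraphs. In the general case, two gaps remain between Theorems \ref{th:main} and \ref{th:tight}: the coefficient of $\log_2n$, and a factor $\sqrt{\ln\delta}$. We leave them open.

\begin{question}
Does $g(D,s)\ge\delta-\log_2n-O(\sqrt\delta)$ hold for all signed digraphs $D$ and all $s\ge2$?
\end{question}

\begin{thebibliography}{99}

\bibitem{Alo96} N. Alon, \emph{Disjoint directed cycles}, J. Combin. Theory Ser. B \textbf{68} (1996), 167--178.

\bibitem{Ara08} J. Aracena, \emph{Maximum number of fixed points in regulatory Boolean networks}, Bull. Math. Biol. \textbf{70} (2008), 1398--1409.

\bibitem{ARS17} J. Aracena, A. Richard, and L. Salinas, \emph{Number of fixed points and disjoint cycles in monotone Boolean networks}, SIAM J. Discrete Math. \textbf{31} (2017), 1702--1725.

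\bibitem{BWW26} J. Bang-Jensen, G. Wang, and Y. Wang, \emph{An asymptotic bound for the Bermond--Thomassen Conjecture}, 2026, arXiv:2610.11517.

\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{Cov72} T. M. Cover, \emph{Broadcast channels}, IEEE Trans. Inform. Theory \textbf{18} (1972), 2--14.

\bibitem{Del73} P. Delsarte, \emph{An algebraic approach to the association schemes of coding theory}, Philips Res. Rep. Suppl. \textbf{10} (1973).

\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith, \emph{Calibrating noise to sensitivity in private data analysis}, Proc. TCC, 2006, pp. 265--284.

\bibitem{GRR15} M. Gadouleau, A. Richard, and S. Riis, \emph{Fixed points of Boolean networks, guessing graphs, and coding theory}, SIAM J. Discrete Math. \textbf{29} (2015), 2312--2335. Statements are numbered as in arXiv:1409.6144.

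\bibitem{GR11} M. Gadouleau and S. Riis, \emph{Graph-theoretical constructions for graph entropy and network coding based communications}, IEEE Trans. Inform. Theory \textbf{57} (2011), 6703--6717.

\bibitem{GVY96} N. Garg, V. V. Vazirani, and M. Yannakakis, \emph{Approximate max-flow min-(multi)cut theorems and their applications}, SIAM J. Comput. \textbf{25} (1996), 235--251.

\bibitem{GKKW23} M. Gorsky, K. Kawarabayashi, S. Kreutzer, and S. Wiederrecht, \emph{Packing even directed circuits quarter-integrally}, 2023, arXiv:2311.16816.

\bibitem{GM09} M. Grohe and D. Marx, \emph{On tree width, bramble size, and expansion}, J. Combin. Theory Ser. B \textbf{99} (2009), 218--228.

\bibitem{Kau69} S. A. Kauffman, \emph{Metabolic stability and epigenesis in randomly constructed genetic nets}, J. Theoret. Biol. \textbf{22} (1969), 437--467.

\bibitem{LR99} T. Leighton and S. Rao, \emph{Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms}, J. ACM \textbf{46} (1999), 787--832.

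\bibitem{MPX13} G. L. Miller, R. Peng, and S. C. Xu, \emph{Parallel graph decompositions using random shifts}, Proc. SPAA, 2013, pp. 196--203.

\bibitem{Ric09} A. Richard, \emph{Positive circuits and maximal number of fixed points in discrete dynamical systems}, Discrete Appl. Math. \textbf{157} (2009), 3281--3288.

\bibitem{Ric18} A. Richard, \emph{Fixed points and connections between positive and negative cycles in Boolean networks}, Discrete Appl. Math. \textbf{243} (2018), 1--10.

\bibitem{Rii07} S. Riis, \emph{Information flows, graphs and their guessing numbers}, Electron. J. Combin. \textbf{14} (2007), R44.

\bibitem{ST87} P. Seymour and C. Thomassen, \emph{Characterization of even directed graphs}, J. Combin. Theory Ser. B \textbf{42} (1987), 36--45.

\bibitem{Sha57} C. E. Shannon, \emph{Certain results in coding theory for noisy channels}, Information and Control \textbf{1} (1957), 6--25.

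\bibitem{Tho73} R. Thomas, \emph{Boolean formalization of genetic control circuits}, J. Theoret. Biol. \textbf{42} (1973), 563--585.

\bibitem{Tho83} C. Thomassen, \emph{Disjoint cycles in digraphs}, Combinatorica \textbf{3} (1983), 393--396.

\bibitem{Tho85} C. Thomassen, \emph{Even cycles in directed graphs}, European J. Combin. \textbf{6} (1985), 85--89.

\end{thebibliography}

\end{document}
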